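# Asymptotic Risk Optimality Without Optimal Risk: Averaging over Subsets When the True Model Is Included

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymptotic risk optimality of model averaging is defined by inserting estimated weights into a risk formula derived for fixed weights. We ask whether this property controls the risk of the estimator when a true model of fixed dimension is a candidate. We average over all subsets of $p\to\infty$ possibly correlated covariates whose size exceeds the true dimension by at most $r$, and determine both risks to first order. If the irrelevant covariates are orthogonal to the relevant ones and $r=o(\log p)$, Mallows model averaging moves all its weight to over-fitted models and is nevertheless asymptotically risk optimal. This reverses the nested result of Xu and Zhang (2024). Its actual risk exceeds the optimum by $4r\sigma^2$, which may diverge. On the discrete weight set of Hansen (2007) with mesh $1/N$, the constant $4$ becomes $4\vartheta\coth\vartheta$ with $\vartheta=(\log p)/(2N)$. This formula interpolates between $4$ and the cost $2\log p$ of model selection. When relevant and irrelevant covariates are correlated, a grid of intermediate size is strictly better than both a fixed grid and the whole simplex.

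## 1. Introduction

Mallows model averaging (MMA), proposed by Hansen (2007), is usually justified by its asymptotic optimality. Wan et al. (2010) and Zhang (2021) extended this justification to continuous weights and non-nested models, and Zhang et al. (2020) extended it to diverging penalty factors. These results need the optimal risk to diverge, so they exclude a true model of fixed dimension.

Fang et al. (2023) and Xu and Zhang (2024) studied the excluded case for nested models. The latter found that two notions of optimality separate there. With penalty factor $\log n$, the selected weights are asymptotically risk optimal but not asymptotically loss optimal. MMA has neither property. Risk optimality is thus the guarantee that survives, and the one that distinguishes the two penalties.

This guarantee concerns the risk function evaluated at the selected weights, as if they had been chosen independently of the data. We ask what it says about the estimator that is actually used. For nested models, a short argument shows that it forces the estimator to agree asymptotically with least squares in the true model. For subset models we obtain a very different answer.

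The paper makes three contributions.

First, we find the cost of over-fitting, with its exact constant, under a sparse eigenvalue condition. Each surplus dimension costs $4\sigma^2$ on the simplex, however many covariates are searched. One formula covers the simplex, Hansen's discrete weight sets and model selection, and it allows data-driven penalty factors.

Second, the risk function evaluated at the selected weights records only a fraction $1/(2\log p)$ of this cost. We deduce necessary and sufficient conditions for asymptotic risk optimality. They can hold while the ratio of the actual risk to the optimal risk tends to infinity.

Third, correlation between relevant and irrelevant covariates creates a further cost on the simplex. No penalty factor of order $n^{c}$ with $c<1/2$ removes it, but discretizing the weights does.

Section 2 defines the estimators, and Section 3 discusses earlier work and a simple example. The main results are in Section 4, followed by a numerical illustration in Section 5 and conclusions in Section 6. The Appendix contains the proofs.

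## 2. Least Squares Model Averaging over Subsets

Consider the regression model
$$
y=\mu+e,\qquad \mu=\sum_{j=1}^p\beta_jx_j,\qquad e\sim N(0,\sigma^2I_n),
$$
with deterministic columns $x_1,\dots,x_p\in\mathbb R^n$. Limits are taken as $n\to\infty$ with $p=p_n\to\infty$, and we write $\ell=\log p$. The true model is $S_0=\{1,\dots,k\}$. Its dimension $k\ge1$ and its nonzero coefficients $\beta_1,\dots,\beta_k$ are fixed, and $\beta_j=0$ for $j>k$.

The candidates are all sets $S\subset\{1,\dots,p\}$ with $|S|\le s$, where $s=k+r$ and $r\ge1$. The analyst specifies only $s$. A candidate is *under-fitted* if it does not contain $S_0$, and *over-fitted* if it strictly contains $S_0$. Let $X_S$ be its design matrix and $P_S$ the projection onto the columns of $X_S$, and put $P_0=P_{S_0}$.

Let $\mathcal H_n$ be the simplex of weight vectors $w=(w_S)$. The averaging estimator is $P(w)y$, where $P(w)=\sum_Sw_SP_S$. Hansen's set $\mathcal H_n(N)$ consists of the $w\in\mathcal H_n$ whose entries are multiples of $1/N$, and we put $\mathcal H_n(\infty)=\mathcal H_n$. Thus $N=1$ is model selection. Let $\hat w$ be any minimizer over $\mathcal H_n(N)$ of
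$$
\mathcal G_n(w)=\|y-P(w)y\|^2+\phi_n\hat\sigma^2\sum_Sw_S|S|,\qquad 
\hat\sigma^2=\min_S\frac{\|y-P_Sy\|^2}{n-s}.
$$
MMA corresponds to $\phi_n=2$. For nested candidates, $\hat\sigma^2$ would be the usual estimator from the largest model.

For fixed $w$, the loss and the risk are
$$
L_n(w)=\|P(w)y-\mu\|^2,\qquad R_n(w)=\|P(w)\mu-\mu\|^2+\sigma^2\operatorname{tr}\{P(w)^2\}.
$$
As in Xu and Zhang (2024), $\hat w$ is *asymptotically risk optimal* if
$$
\frac{R_n(\hat w)}{\inf_{w\in\mathcal H_n}R_n(w)}\to_p1. \tag{OPT}
$$
We call $R_n(\hat w)$ the *plug-in risk* and $E\{L_n(\hat w)\}$ the *actual risk*.

## 3. Existing Results and Discussion

### 3.1 Review of the Existing Results

For nested candidates and a true model of fixed dimension, Xu and Zhang (2024) obtain the following results on the simplex.

(i) If $\phi_n\to\infty$ and $\phi_n^2/n\to0$, then (OPT) holds.

(ii) If $\phi_n=2$ and the model dimensions are fixed, then (OPT) fails, because over-fitted models retain weight.

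They also show that the loss-minimizing weights improve on the true model by giving very small weights to under-fitted models, which a fixed grid cannot do. Fang and Liu (2020) study limits of the selected weights for non-nested candidates. Peng et al. (2025) distinguish the expected plug-in risk from the actual risk, and for nested candidates they give one upper bound that covers both.

For a general collection of $M$ candidates, the sharpest bounds we know for MMA are those of Peng (2026). With known variance and bounded $\|\mu\|^2/n$, the excess actual risk is $O(M)$, and it is $O[\{n\log(eM/\sqrt n)\}^{1/2}]$ when $M>\sqrt n$. These rates are minimax. Exponential weighting and $Q$-aggregation come within $O(\log M)$ of the best single model (Leung and Barron, 2006; Bellec, 2018). All these remainders diverge in our setting, while the optimal risk is bounded.

Peng (2025) gives minimax results for all-subset averaging in an orthogonal basis. Cui and Yang (2026) show that non-nested averaging can greatly reduce the oracle variance. The cost $2\log p$ per variable of subset selection is classical (Foster and George, 1994).

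### 3.2 Discussion on the Existing Results

In the nested setting, (OPT) has a direct meaning for any data-driven weights. Let $\gamma_j$ be the total weight of the models containing $x_j$, and let $\zeta_j$ be the coordinates of $e$ in the Gram–Schmidt basis. The variance term of $R_n$ is $\sigma^2\sum_j\gamma_j^2$. The squared bias is at least a constant times $n(1-\gamma_k)^2$; see (A.3). Hence (OPT) forces the bias, $1-\gamma_k$ and $\sum_{j>k}\gamma_j^2$ to vanish in probability. Since $\gamma_j$ is nonincreasing in $j$, summation by parts and the strong law give
$$
\sum_{j>k}\gamma_j^2\zeta_j^2\le\Big(\max_m\frac1m\sum_{j=k+1}^{k+m}\zeta_j^2\Big)\sum_{j>k}\gamma_j^2=o_p(1).
$$
The estimator is therefore within $o_p(1)$ of $P_0y$. This argument depends on the ordering, which leads to two questions.

**Q1.** Without nesting, does (OPT) still control the loss and the actual risk? If not, how large is the gap?

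**Q2.** Do Results (i) and (ii) extend to subset models?

The next example is heuristic. Rigorous statements follow in Section 4.

**Example 3.1.** Take orthogonal covariates and $k=r=1$. Set $\hat\sigma=\sigma=1$ and ignore the under-fitted models. Let $w_j$ be the weight of $\{1,j\}$, and let $z_j=x_j^\top e/\|x_j\|$. MMA minimizes
$$
\sum_{j>1}\{(w_j^2-2w_j)z_j^2+2w_j\}\quad\text{subject to}\quad w_j\ge0,\quad\sum_{j>1}w_j\le1 .
$$
The solution $\hat w_j=(1-\lambda/z_j^2)_+$ is the nonnegative garrote of Breiman (1995), whose risk at a fixed threshold was computed by Gao (1998).

For large $p$ the constraint binds and $\lambda\approx2\ell$. The overshoots $z_j^2-\lambda$ are nearly exponential, with mean $2$ and second moment $8$. About $\ell$ models therefore share the weight, and
$$
R_n(\hat w)-1=\sum_j\hat w_j^2\approx\frac2\ell,\qquad 
L_n(\hat w)-\|P_0e\|^2=\sum_j\hat w_j^2z_j^2\approx4 .
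$$
The risk formula treats each $z_j^2$ as if it were $1$, whereas the selected ones are near $2\ell$.

With correlated covariates the criterion does not separate in this way, and the under-fitted models cannot be ignored.

## 4. Main Results

### 4.1 Regularity Conditions

**Condition 1.** There are a constant $\kappa\ge1$ and integers $m_n\le p$ with $\log m_n/\log\ell\to\infty$ such that the eigenvalues of $n^{-1}X_S^\top X_S$ lie in $[\kappa^{-1},\kappa]$ whenever $1\le|S|\le m_n$.

**Condition 2.** $1\le r\le\ell^{a}$ for a constant $a<2$.

**Condition 3.** For a constant $c_0<1/2$, we have $0\le\phi_n\le n^{c_0}$, and either $N\le n^{c_0}$ for all $n$ or $N=\infty$ for all $n$.

Condition 1 is the sparse Riesz condition of Zhang and Huang (2008). It allows $p\gg n$ and correlations that do not vanish. It holds with probability tending to one when the rows are i.i.d. $N(0,\Sigma)$, the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, and $\log p=n^{o(1)}$. Condition 2 covers bounded $r$ and extends beyond the transition at $r\asymp\ell$ found below. Condition 3 covers $\phi_n=0$, $2$ and $\log n$.

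### 4.2 Loss, Plug-in Risk and Actual Risk

Define the *surplus dimension* $\hat d=\sum_S\hat w_S|S|-k$, and let
$$
\vartheta_n=\frac{\log p}{2N},\qquad \psi_n=\vartheta_n\coth\vartheta_n,\qquad \phi_n^*=\Big(4-\frac2N\Big)\log p ,
$$
with $\psi_n=1$ when $N=\infty$. We call a deterministic penalty factor *small* if $\limsup\phi_n/\phi_n^*<1$, and *large* if $\liminf\phi_n/\phi_n^*>1$.

**Lemma 1.** *Assume Conditions 1–3.*

*(i) If $\phi_n$ is small, then $\hat d=r+o_p(\ell^{-1})$, and the total weight of the over-fitted models of size $s$ tends to one in probability.*

*(ii) If $\phi_n$ is large, then $\hat d=o_p(\ell^{-1})$ and $\hat w_{S_0}\to_p1$.*

The MMA penalty is always small. For $p=n^\alpha$, the penalty $\log n$ is small on the simplex once $\alpha>1/4$, compared with $\alpha>1/2$ for model selection.

To describe the under-fitted models, let $b_S=P_S\mu-\mu$, and let $\mathcal C_n$ be the convex cone generated by these bias vectors. If $N=\infty$, let $h$ be the Euclidean projection of $(I_n-P_0)e$ onto $\mathcal C_n$. If $N<\infty$, let $h=0$. Put $\delta_n=E\|h\|^2/\sigma^2$.

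**Theorem 1.** *Assume Conditions 1–3, where $\phi_n$ may depend on the data. Then*
$$
L_n(\hat w)=\|P_0e+h\|^2+4\sigma^2\psi_n\hat d+o_p(1+\psi_n|\hat d|),
$$
$$
R_n(\hat w)=\sigma^2k+\|h\|^2+\frac{4\sigma^2\psi_n\hat d+o_p(1+\psi_n|\hat d|)}{2\log p}.
$$

The cost of a surplus dimension is $4\sigma^2\psi_n$. It does not depend on the correlations, the coefficients or the penalty factor. It is asymptotic to $2\sigma^2(\log p)/N$ when $N=o(\log p)$, and it tends to $4\sigma^2$ when $N/\log p\to\infty$. The plug-in risk divides this cost by $2\log p$.

The term $h$ comes from very small weights on under-fitted models. In Xu and Zhang (2024), weights of order $n^{-1/2}$ are exploited by the infeasible loss minimizer. Here the bias vectors can leave the span of the true model, so the criterion itself uses such weights to fit noise.

**Theorem 2.** *Assume Conditions 1–3. Then*
$$
\frac{E\{L_n(\hat w)\}}{\sigma^2}=
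\begin{cases}
k+\delta_n+4r\psi_n\{1+o(1)\}, & \text{if }\phi_n\text{ is small},\\
k+\delta_n+o(1), & \text{if }\phi_n\text{ is large}.
\end{cases}
$$

Lemma 2 below shows that $\delta_n=O(1)$ when $r$ is bounded. MMA on the simplex then has bounded risk, although the number of candidates is of order $p^{s}$. Selection by the same criterion has risk asymptotic to $2r\sigma^2\log p$.

**Remark 1.** For the Gaussian designs described after Condition 3, Lemma 1 and Theorem 1 do not need normal errors. It suffices that the errors are i.i.d. with mean zero and variance $\sigma^2$, independently of the design. See Appendix A.4.

### 4.3 Asymptotic Risk Optimality

Let $\varrho_n=\max_{i\le k<j}|x_i^\top x_j|/n$. This measures the correlation between relevant and irrelevant covariates. The letters $c$ and $C$ denote positive constants not depending on $n$.

**Lemma 2.** *Assume Conditions 1–2.*

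*(i) $\inf_{w\in\mathcal H_n}R_n(w)=\sigma^2k+O(n^{-1})$.*

*(ii) Let $N=\infty$. Then $c\varrho_n^2\le\delta_n\le Cs^2\varrho_n^2\log p$. If $r$ is bounded, then also $\delta_n\le C\varrho_n+o(1)$, so that $\delta_n\to0$ if and only if $\varrho_n\to0$.*

**Theorem 3.** *Assume Conditions 1–3.*

*(i) If $\phi_n$ is small, then (OPT) holds if and only if $\delta_n\to0$ and $r=o\{\min(N,\log p)\}$.*

*(ii) If $\phi_n$ is large, then (OPT) holds if and only if $\delta_n\to0$.*

*(iii) If $N=\infty$ and $\varrho_n\not\to0$, then (OPT) fails for every $\phi_n$ allowed by Condition 3, including data-driven ones.*

Theorems 2 and 3 answer Q1 negatively. Take MMA on the simplex with $\varrho_n=0$ and $r=o(\log p)$. Then (OPT) holds, while
$$
\frac{E\{L_n(\hat w)\}}{\inf_{w\in\mathcal H_n}R_n(w)}=1+\frac{4r}{k}\{1+o(1)\},
$$
which diverges if $r\to\infty$. On a grid with $N\to\infty$ and $N=o(\log p)$, (OPT) holds and this ratio diverges even for $r=1$.

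The answer to Q2 is negative for both results. Result (ii) is reversed, since MMA can be asymptotically risk optimal with fixed model dimensions while the weight of the true model tends to zero. Result (i) fails under correlation, even when the weight of the true model tends to one. An example is the covariance $0.5^{|j-l|}$ used in the simulations of Xu and Zhang (2024).

### 4.4 Summary of the Results

Table 1 collects the results for MMA with fixed $r$. Under correlation, the grids in the fourth row have strictly smaller limiting risk than both a fixed grid and the simplex. They are fine enough to spread the weight over many over-fitted models, and coarse enough to exclude the under-fitted ones.

**Table 1.** MMA with fixed $r$ under Condition 1.

| Weight set | (OPT) | Excess actual risk$/\sigma^2$, to first order |
|---|---|---|
| $N$ fixed | No | $2r(\log p)/N$ |
| $1\ll N\ll\log p$ | Yes | $2r(\log p)/N$ |
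| $(\log p)/(2N)\to\vartheta\in(0,\infty)$ | Yes | $4r\vartheta\coth\vartheta$ |
| $\log p\ll N\le n^{c_0}$ | Yes | $4r$ |
| Simplex, $\varrho_n\to0$ | Yes | $4r$ |
| Simplex, $\liminf\varrho_n>0$ | No | $4r+\delta_n$, with $\delta_n\asymp1$ |

## 5. Numerical Illustration

Table 2 evaluates the asymptotic formula; it does not report simulations. According to the formula, a modest grid already removes most of the cost of selection.

**Table 2.** The cost $4\psi_n$ of one surplus dimension, in units of $\sigma^2$.

| | $N=1$ | $N=2$ | $N=5$ | $N=10$ | $N=20$ | $N=\infty$ |
|---|---|---|---|---|---|---|
| $p=10^3$ | 13.84 | 7.36 | 4.62 | 4.16 | 4.04 | 4 |
| $p=10^6$ | 27.63 | 13.84 | 6.27 | 4.62 | 4.16 | 4 |

Convergence should be expected to be slow. Take Example 3.1 with 1000 irrelevant covariates and replace sums by their expectations. The constraint is then met at $\lambda^{1/2}\approx2.75$, and the excess loss is about $3.2$.

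## 6. Concluding Remarks

Asymptotic risk optimality is informative for nested candidates, but for subset models it can miss an unbounded loss of efficiency. Averaging still has a large advantage over selection there, since it reduces the cost of a surplus dimension from $2\sigma^2\log p$ to $4\sigma^2$.

Our results are pointwise in the coefficients, so they do not conflict with the minimax lower bounds of Peng (2025, 2026). They do not cover a diverging true dimension, designs with strong common factors, $r$ of order $(\log p)^2$ or larger, or $N$ and $\phi_n$ of order $\sqrt n$.

## Appendix

### A.1 Technical Lemmas

By scaling, assume $\sigma=1$. Write $\psi=\psi_n$, $\tau=\phi_n\hat\sigma^2/2$, $g=(I_n-P_0)e$ and $\omega=(\log\ell)^5$.

A deterministic sequence is *negligible* if it is $O(\ell^{-b})$ for every $b$. The symbol $\eta$ denotes a negligible sequence that may change from line to line. Condition 1 gives $n\ge m_n$, so every negative power of $n$ is negligible. Bounds stated on an event hold for large $n$, uniformly over that event, the sets and weights involved, and $\phi_n\in[0,n^{c_0}]$.

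For $j>k$, let $v_j=(I_n-P_0)x_j/\|(I_n-P_0)x_j\|$ and $z_j=v_j^\top e$. The letters $T,T'$ denote subsets of $\{k+1,\dots,p\}$. Let $V_T=(v_j)_{j\in T}$ and $G_T=V_T^\top V_T$, and let $\Pi_T=P_{S_0\cup T}-P_0$ be the projection onto the columns of $V_T$. Taking Schur complements shows that the eigenvalues of $G_T$ lie in $[\kappa^{-2},\kappa^2]$ for $|T|\le m_n-k$. In particular, for $j\ne l$,
$$
\|\Pi_{\{j,l\}}e\|^2\ge\frac{z_j^2+z_l^2}{2-\kappa^{-2}}. \tag{A.1}
$$

Put $\epsilon=\max(m_n^{-1/3},\ell^{-\log\ell})$, which is negligible. Call distinct $j,l\in\{1,\dots,p\}$ *adjacent* if $|x_j^\top x_l|>n\epsilon$, or if $j,l>k$ and $|v_j^\top v_l|>\epsilon$. The rows of the normalized Gram matrices above have bounded norm, and $\epsilon^{-2}=o(m_n)$. Hence every degree in this graph is at most $\Delta=C\epsilon^{-2}$, and $\log\Delta=O\{(\log\ell)^2\}$.

Let $i_0=\lceil4\kappa^4(\log\ell)^2\rceil$, and let $U$ be the set of $j>k$ within graph distance $2i_0+2$ of $S_0$. Then $|U|\le k(\Delta+1)^{2i_0+2}=\exp\{o(\omega)\}$.

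Define
$$
\mathcal N(q)=\#\{j>k:z_j^2>q\},\qquad M(q)=\frac{p\exp(-q/2)}{\sqrt{\pi\ell}} .
$$
Let $\mathcal E$ be the event on which the following hold.

- (E1) $\|\Pi_Te\|^2\le2\ell+\omega|T|$ for every connected $T$ with $|T|\le2r$. In particular, $\max_jz_j^2\le2\ell+\omega$.
- (E2) $z_j^2\le\omega$ for all $j\in U$, $\|P_0e\|^2\le\omega$, and $|\|e\|^2/n-1|\le1/\omega$.
- (E3) $\mathcal N(2\ell-\omega)\ge\ell^4$.

**Lemma A.1.** *$\Pr(\mathcal E^c)$ is negligible. Moreover, there is an event $\mathcal F$, determined by the $z_j$, with $\Pr(\mathcal F^c)\le C\omega^3\ell^{-1/4}$, such that on $\mathcal E\cap\mathcal F$,*
$$
|\mathcal N(q)-M(q)|\le CM(q)/\omega+\ell^{1/4}\quad\text{for all }q\ge2\ell-2\omega. \tag{A.2}
$$

*Proof.* A connected set of size $t$ is the vertex set of a walk of length $2(t-1)$, so there are at most $p\Delta^{2t}$ such sets. The Chernoff bound gives $\Pr(\chi_t^2>x)\le(3x/t)^{t/2}\exp(-x/2)$ for $x\ge t$. Hence (E1) fails with probability at most
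$$
\sum_{t\ge1}\{3\Delta^2\ell^{1/2}\exp(-\omega/2)\}^t\le\eta .
$$
Gaussian tail bounds and Chebyshev's inequality handle (E2).

Let $|q-2\ell|\le2\omega$. Mills' ratio gives $E\mathcal N(q)=M(q)\{1+O(\omega/\ell)\}$. We bound the variance by splitting the pairs, as in Berman (1964). By (A.1), the adjacent pairs contribute at most $p\Delta\exp\{-q/(2-\kappa^{-2})\}=o(1)$.

For the other pairs, recall that the derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner (Plackett, 1954). Each non-adjacent pair therefore contributes at most $C\epsilon\exp\{-q/(1+\epsilon)\}\le C\epsilon\exp(-q)$. It follows that
$$
\operatorname{Var}\mathcal N(q)\le2M(q)+1+\eta M(q)^2 .
$$
Since $1/M(2\ell-\omega)$ is negligible, Chebyshev's inequality handles (E3).

Take a grid of $O(\omega^2)$ points in $[2\ell-2\omega,2\ell+\omega]$ that contains the endpoints and has mesh at most $1/\omega$. Let $\mathcal F$ be the event that $|\mathcal N-E\mathcal N|\le M/\omega+\ell^{1/4}$ at every grid point. Each point fails with probability at most $C\omega\ell^{-1/4}$. Monotonicity of $\mathcal N$ gives (A.2) on the interval. Beyond it, $\mathcal N=0$ on $\mathcal E$ and $M\le1$. ∎

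For $w\in\mathcal H_n$, put $\pi_T=w_{S_0\cup T}$ when $1\le|T|\le r$, and assign the remaining mass to $\pi_\emptyset$. Define
$$
f(w)=\sum_T\pi_T\Pi_Te,\qquad\gamma_j(w)=\sum_{T\ni j}\pi_T,
$$
$$
\xi_j=\max(z_j^2,5\ell/4),\qquad A=\{j>k:z_j^2>2\ell-2\omega\}.
$$
On $\mathcal E$, no two elements of $A$ are adjacent, by (A.1) and (E1). Also $A\cap U=\emptyset$, by (E2). The next lemma reduces the correlated problem to a separable one.

**Lemma A.2.** *On $\mathcal E$, every $w\in\mathcal H_n$ satisfies*
$$
2e^\top f(w)-\|f(w)\|^2\le\sum_{j>k}\{2\gamma_j(w)-\gamma_j(w)^2\}\xi_j+\eta .
$$
*The two sides differ by $O(\eta)$ if $\gamma(w)$ is supported on $A$.*

*Proof.* The left side equals $\sum_{T,T'}\pi_T\pi_{T'}J(T,T')$, where
$$
\begin{aligned}
J(T,T')&=e^\top(\Pi_T+\Pi_{T'}-\Pi_T\Pi_{T'})e\\
&=z_T^\top G_T^{-1}z_T+z_{T'}^\top G_{T'}^{-1}z_{T'}-z_T^\top G_T^{-1}V_T^\top V_{T'}G_{T'}^{-1}z_{T'} .
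\end{aligned}
$$
Split $T\cup T'$ into its connected components $B$. Deleting the entries that link different components changes $G_T$, $G_{T'}$ and $V_T^\top V_{T'}$ by at most $r\epsilon$ in norm. Since $\|z_T\|^2$ and $\|z_{T'}\|^2$ are at most $3r\ell$,
$$
J(T,T')=\sum_BJ(T\cap B,T'\cap B)+O(\eta).
$$

A singleton $B=\{j\}$ contributes $z_j^2$. For $|B|\ge2$, consider the projections $Q=\Pi_B-\Pi_{T\cap B}$ and $Q'=\Pi_B-\Pi_{T'\cap B}$, and put $e_B=\Pi_Be$. The contribution of $B$ is $\|e_B\|^2-e_B^\top QQ'e_B$. The identity
$$
QQ'+Q'Q+I_n/4=(Q+Q'-I_n/2)^2
$$
gives $e_B^\top QQ'e_B\ge-\|e_B\|^2/8$. By (E1), the contribution is at most $\frac98(2\ell+\omega|B|)\le\frac54\ell|B|$.

Thus $J(T,T')\le\sum_{j\in T\cup T'}\xi_j+\eta$. If $T,T'\subset A$, all components are singletons and equality holds up to $O(\eta)$. Finally, the union of two independent draws from $\pi$ contains $j$ with probability $2\gamma_j-\gamma_j^2$. ∎

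Let $b(w)=\sum_Sw_Sb_S$ and $\iota(w)=\sum_{j\in U}\gamma_j(w)$. Let $u(w)$ be the total weight of the under-fitted models. For under-fitted $S$, Condition 1 gives $-\mu^\top b_S=\|b_S\|^2\ge cn$, while $\|b_S\|\le\|\mu\|\le C\sqrt n$. Therefore, for any nonnegative weights,
$$
c\sqrt n\,u(w)\le\|b(w)\|\le C\sqrt n\,u(w). \tag{A.3}
$$

**Lemma A.3.** *On $\mathcal E$, we have $\|h\|\le C\sqrt{s\omega}$. Moreover, for all $b\in\mathcal C_n$ and $w\in\mathcal H_n$,*
$$
|b^\top f(w)|\le\|b\|\big[C\sqrt\omega\min\{\iota(w),\iota(w)^{1/2}\}+\eta\big].
$$

*Proof.* We use polynomial approximation of the inverse, as in Demko et al. (1984). Let $G$ be $n^{-1}X_S^\top X_S$ or $G_T$, of size at most $s$. Obtain $\tilde G$ by deleting its off-diagonal entries at non-adjacent pairs. Then $\|G-\tilde G\|\le s\epsilon$, and the eigenvalues of $\tilde G$ lie in $[(2\kappa^2)^{-1},2\kappa^2]$. Hence
$$
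G^{-1}=\frac1{2\kappa^2}\sum_{i=0}^{i_0}\Big(I-\frac{\tilde G}{2\kappa^2}\Big)^i+O(\eta).
$$
The sum has zero entries at pairs whose graph distance exceeds $i_0$.

Write $P_S\mu=X_S\theta$. Up to $O(\eta)$, the vector $n^{-1}X_S^\top\mu$ is supported within distance $1$ of $S_0$, so $\theta$ is supported within distance $i_0+1$. Consequently,
$$
(I_n-P_0)b_S=\sqrt n\,V_{S\setminus S_0}\{\theta^\sharp+O(\eta)\},
$$
where $\|\theta^\sharp\|\le C$ and $\theta^\sharp$ is supported within distance $i_0+1$ of $S_0$. By the same reasoning, $G_T^{-1}V_T^\top V_{S\setminus S_0}\theta^\sharp$ is within $O(\eta)$ of a vector of bounded norm supported on $T\cap U$. Now (E1) and (E2) give
$$
|g^\top b_S|\le C\sqrt{ns\omega},\qquad |b_S^\top\Pi_Te|\le\sqrt n\,\{C(\omega|T\cap U|)^{1/2}+\eta\}.
$$
By (A.3), these bounds extend to every $b\in\mathcal C_n$, with $C\|b\|$ in place of $\sqrt n$.

The first claim follows from $\|h\|^2=g^\top h$. The second follows because $\sum_T\pi_T|T\cap U|^{1/2}$ is at most $\iota(w)$, and is at most $\iota(w)^{1/2}$ by Jensen's inequality. ∎

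We now solve the separable problem. Call $\gamma=(\gamma_j)_{j>k}$ *feasible* if $0\le\gamma_j\le1$, $\sum_j\gamma_j\le r$, and its entries are multiples of $1/N$ when $N<\infty$. Let $\nu$ be the uniform distribution on $\{(i-\frac12)/N:1\le i\le N\}$, or on $[0,1]$ when $N=\infty$. Put $t_1=1/(2N)$.

Every $w\in\mathcal H_n(N)$ gives a feasible $\gamma(w)$. Conversely, every feasible $\gamma$ arises from some $w\in\mathcal H_n(N)$ with $u(w)=0$, by systematic sampling (Madow, 1949). To see this, lay intervals of lengths $\gamma_j$ end to end from $0$ and draw $t$ from $\nu$. Let $T$ consist of the $j$ whose interval contains one of $t,t+1,\dots,t+r-1$, and let $w$ be the law of $S_0\cup T$.

The midpoint rule is exact for linear functions, so for feasible $\gamma$,
$$
\Gamma(\gamma):=\sum_j\{(\gamma_j^2-2\gamma_j)\xi_j+2\tau\gamma_j\}=2\sum_j\int_0^{\gamma_j}\{\tau-(1-t)\xi_j\}\,\nu(dt).
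$$
Define the thresholded vectors $\gamma_j^{[x]}=\nu\{t:(1-t)\xi_j>x\}$, and let
$$
\lambda=\min\Big\{x\ge\tau:\sum_j\gamma_j^{[x]}\le r\Big\}.
$$
If $\lambda=\tau$, put $\gamma^*=\gamma^{[\lambda]}$. Otherwise choose a feasible $\gamma^*$ between $\gamma^{[\lambda]}$ and the left limit $\gamma^{[\lambda-]}$ with $\sum_j\gamma_j^*=r$. Adding and subtracting $\lambda$ in the integrand gives, for every feasible $\gamma$,
$$
\Gamma(\gamma)-\Gamma(\gamma^*)=2\sum_j\int_{\gamma_j\wedge\gamma_j^*}^{\gamma_j\vee\gamma_j^*}|\lambda-(1-t)\xi_j|\,\nu(dt)+2(\lambda-\tau)\Big(r-\sum_j\gamma_j\Big). \tag{A.4}
$$

**Lemma A.4.** *Let $q_*=\lambda/(1-t_1)$. Suppose that $\gamma^{[\lambda+1/\ell]}\le\tilde\gamma\le\gamma^{[\lambda-1/\ell]}$, and that the entries of $\tilde\gamma$ are multiples of $1/N$ when $N<\infty$. Put $D=\sum_j\tilde\gamma_j$ and $F=\sum_j\tilde\gamma_j^2$.*

*(i) On $\mathcal E$, we have $q_*>2\ell-\omega-2$. The vector $\tilde\gamma$ is supported on $A$, it vanishes if $q_*>2\ell+2\omega$, and $\ell F\le C\omega\psi D$.*

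*(ii) On $\mathcal E\cap\mathcal F$, we have $\ell F=2\psi D+o(1+\psi D)$.*

*Proof.* (i) Let $x=(1-t_1)(2\ell-\omega-2)$. If $z_j^2>2\ell-\omega$, then
$$
\gamma_j^{[x]}\ge\nu[t_1,t_1+1/(2\ell)]\ge1/(2\ell).
$$
By (E3), $\sum_j\gamma_j^{[x]}>r$, so $\lambda>x$. This proves the bound on $q_*$.

If $\tilde\gamma_j>0$, then $\xi_j>q_*-2/\ell>2\ell-2\omega$, so $j\in A$. By (E1), no such $j$ exists when $q_*>2\ell+2\omega$. Also by (E1), the inequality $(1-t)\xi_j>\lambda-1/\ell$ can hold on the support of $\nu$ only for
$$
t\in\mathcal T:=[t_1,t_1+2\omega/\ell].
$$
Thus $\tilde\gamma_j\le\nu(\mathcal T)\le1/N+2\omega/\ell$. The last claim follows from $\psi\ge\max(1,\vartheta_n)$.

(ii) Suppose first that $N\le\ell^{3/4}$. Then $\mathcal T$ contains only one atom of $\nu$, so $\tilde\gamma_j\in\{0,1/N\}$ and $\ell F=2\vartheta_nD$. The claim follows because $\psi/\vartheta_n\to1$.

Suppose next that $N>\ell^{3/4}$. Then $\nu(\mathcal T)\le2\ell^{-3/4}$, $\psi\le\ell^{1/4}$, and $\ell t\le\ell^{1/4}$ on $\mathcal T$. By (i), we may assume $|q_*-2\ell|\le2\omega$. For $x=\lambda\pm1/\ell$, uniformly in $t\in\mathcal T$,
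$$
\frac{x}{1-t}=q_*+2\ell(t-t_1)+o(1).
$$
Hence (A.2) gives
$$
\mathcal N\Big(\frac x{1-t}\Big)=\{1+o(1)\}M(q_*)\exp\{-\ell(t-t_1)\}+O(\ell^{1/4}).
$$
Let $K_i=\int_{\mathcal T}(\ell t)^i\exp\{-\ell(t-t_1)\}\,\nu(dt)$ for $i=0,1$. Then
$$
\sum_j\gamma_j^{[x]}=\int_{\mathcal T}\mathcal N\Big(\frac x{1-t}\Big)\nu(dt)=\{1+o(1)\}M(q_*)K_0+O(\ell^{-1/2}),
$$
$$
\ell\sum_j(\gamma_j^{[x]})^2=\int_{\mathcal T}2\ell t\,\mathcal N\Big(\frac x{1-t}\Big)\nu(dt)=\{2+o(1)\}M(q_*)K_1+O(\ell^{-1/4}).
$$
By monotonicity, the same expansions hold for $D$ and $\ell F$.

It remains to evaluate $K_1/K_0=\vartheta_n+E(Y\mid Y\le2\omega)$. Here $Y$ is a standard exponential variable, rounded down to a multiple of $2\vartheta_n$ when $N<\infty$. The conditioning changes the mean by $o(1)$. For $N<\infty$,
$$
\vartheta_n+EY=\vartheta_n+\frac{2\vartheta_n}{\exp(2\vartheta_n)-1}=\vartheta_n\coth\vartheta_n,
$$
and for $N=\infty$ this sum is $1$. Thus $K_1/K_0=\psi+o(1)$. ∎

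### A.2 Proofs of Lemma 1 and Theorem 1

*Step 1: a preliminary bound.* Let $w^0$ put all weight on $S_0$, and write $\zeta(w)=\{P(w)-P_0\}e$ and $d(w)=\sum_Sw_S|S|-k$. We drop the argument $w$ when it is clear, and a hat denotes evaluation at $\hat w$. Since $P(w)y=P_0y+b+\zeta$,
$$
\mathcal G_n(w)-\mathcal G_n(w^0)=\|b+\zeta\|^2-2g^\top(b+\zeta)+2\tau d. \tag{A.5}
$$
Let $W=\max_S\|P_{S\cup S_0}e\|$. Then
$$
W^2\le\|P_0e\|^2+\kappa^2s\max_jz_j^2,\qquad \|e\|^2-W^2\le(n-s)\hat\sigma^2\le\|e\|^2. \tag{A.6}
$$
We also have $\|\zeta\|\le W$, $|g^\top\zeta|\le W^2$, $|g^\top b|\le uW\|\mu\|$ and $d\ge-ku$. The left side of (A.5) is nonpositive at $\hat w$, so (A.3) yields
$$
\|\hat b\|^2\le C(W+\tau/\sqrt n)\|\hat b\|+2W^2 .
$$
Thus, at every sample point,
$$
\|\hat b\|\le C(W+\hat\sigma^2). \tag{A.7}
$$

From now on we work on $\mathcal E$. There $\hat\sigma^2=1+o(1)$ and $\|\hat b\|\le\ell^2$. For any $w$ with $\|b(w)\|\le\ell^2$, (A.3) gives $u\le C\ell^2/\sqrt n$, so $u$ and $\tau u$ are negligible. Hence $\zeta=f+O(\eta)$, $d=\sum_j\gamma_j+O(\eta)$, and (A.5) becomes
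$$
\mathcal G_n(w)-\mathcal G_n(w^0)=(\|b\|^2-2g^\top b)+2b^\top f+\Big(\|f\|^2-2e^\top f+2\tau\sum_j\gamma_j\Big)+O(\eta). \tag{A.8}
$$
If $N\le n^{c_0}$, then $\hat u<1/N$. In that case $\hat u=0$ and $\hat b=0$.

*Step 2: comparison with explicit weights.* Write $h=\sum_S\alpha_Sb_S$, with nonnegative $\alpha_S$ on the under-fitted models. By (A.3) and Lemma A.3, $\alpha=\sum_S\alpha_S\le C\ell^2/\sqrt n$. When $N<\infty$, $\alpha=0$.

Take weights that realize $\gamma^*$, multiply them by $1-\alpha$, and add the weights $\alpha_S$. The result lies in $\mathcal H_n(N)$ and has $b=h$ and $\gamma=(1-\alpha)\gamma^*$. Lemma A.4(i) applies to $\gamma^*$, so this vector is supported on $A$. By (A.8) and Lemmas A.2 and A.3,
$$
\mathcal G_n(\hat w)-\mathcal G_n(w^0)\le-\|h\|^2+\Gamma(\gamma^*)+\eta .
$$

For the lower bound, note that
$$
\|\hat b\|^2-2g^\top\hat b\ge\|\hat b-h\|^2-\|h\|^2 .
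$$
For $N=\infty$, this follows from the projection inequality $(g-h)^\top\hat b\le0$. For $N<\infty$, both sides vanish. Combining the two bounds with (A.8) and Lemma A.2 gives
$$
\|\hat b-h\|^2+\Gamma(\hat\gamma)-\Gamma(\gamma^*)\le2|\hat b^\top\hat f|+\eta. \tag{A.9}
$$

If $N<\infty$, the right side is $\eta$. If $N=\infty$, Lemma A.3 bounds it by
$$
C\sqrt\omega\,(\|\hat b-h\|\hat\iota^{1/2}+\|h\|\hat\iota)+\eta\le\tfrac12\|\hat b-h\|^2+C\omega\sqrt s\,\hat\iota+\eta .
$$
In this case $\lambda>2\ell-\omega-2$, while $\xi_j=5\ell/4$ and $\gamma_j^*=0$ on $U$. So (A.4) gives $\Gamma(\hat\gamma)-\Gamma(\gamma^*)\ge\ell\hat\iota$. Condition 2 implies $\omega\sqrt s=o(\ell)$, and both terms can be absorbed into the left side of (A.9). In either case,
$$
\|\hat b-h\|\le\eta,\qquad \Gamma(\hat\gamma)-\Gamma(\gamma^*)\le\eta. \tag{A.10}
$$

*Step 3: the fitted values.* Obtain $\tilde\gamma$ by clipping each $\hat\gamma_j$ to $[\gamma_j^{[\lambda+1/\ell]},\gamma_j^{[\lambda-1/\ell]}]$. Between $\hat\gamma_j$ and $\tilde\gamma_j$, the integrand in (A.4) is at least $1/\ell$. Therefore (A.10) gives $\sum_j|\hat\gamma_j-\tilde\gamma_j|\le\eta$.

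In particular, $\hat\iota\le\eta$, and the models $S_0\cup T$ with $T\not\subset A$ have negligible total weight. For $T\subset A$ with $|T|\le r$, we have $G_T=I+O(\eta)$. It follows that
$$
\hat f=\sum_j\tilde\gamma_jz_jv_j+O(\eta),\qquad P(\hat w)=P_0+\sum_j\tilde\gamma_jv_jv_j^\top+O(\eta),
$$
where the second error is in Frobenius norm.

Distinct $v_j$ with $j\in A$ have inner products at most $\epsilon$ in absolute value. Moreover, $\hat f$ is orthogonal to $P_0e$, and $|h^\top\hat f|\le\eta$ by Lemma A.3. On $A$ we have $z_j^2=2\ell+O(\omega)$. With $D$ and $F$ as in Lemma A.4, we conclude that
$$
\begin{aligned}
L_n(\hat w)&=\|P_0e+h\|^2+\{2\ell+O(\omega)\}F+O(\eta),\\
R_n(\hat w)&=k+\|h\|^2+F+O(\eta),\\
\hat d&=D+O(\eta).
\end{aligned} \tag{A.11}
$$
Lemmas A.1 and A.4(ii) now prove Theorem 1.

*Step 4: the surplus dimension.* Note that $\tau/(1-t_1)=2\ell\hat\sigma^2\phi_n/\phi_n^*$.

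If $\phi_n$ is small, Lemma A.4(i) gives $\lambda-\tau\ge c\ell$. Then (A.4) and (A.10) give $D=r+O(\eta)$. Since $r-\hat d=\sum_S\hat w_S(s-|S|)$ and $\hat u\le\eta$, Lemma 1(i) follows.

If $\phi_n$ is large, then $q_*\ge\tau/(1-t_1)>2\ell+2\omega$. Hence $\tilde\gamma=0$, and Lemma 1(ii) follows. ∎

### A.3 Proof of Theorem 2

The vector $h$ is a function of $g$, which is independent of $P_0e$. Thus $E\|P_0e+h\|^2=k+\delta_n$. Put $Z=L_n(\hat w)-\|P_0e+h\|^2$.

The bound $|g^\top b|\le CW\|b\|$ on $\mathcal C_n$ gives $\|h\|\le CW$. With (A.7), this shows $|Z|\le C(W^2+\hat\sigma^4)$. By (A.6), $EZ^2\le Cs^2\ell^2$. Lemma A.1 and the Cauchy–Schwarz inequality make $E(|Z|\mathbf 1_{\mathcal E^c})$ negligible.

If $\phi_n$ is large, then $Z=O(\eta)$ on $\mathcal E$, which proves the second case.

If $\phi_n$ is small, then $D=r+O(\eta)$ on $\mathcal E$. By (A.11) and Lemma A.4, $Z=4r\psi\{1+o(1)\}$ uniformly on $\mathcal E\cap\mathcal F$, and $|Z|\le C\omega r\psi$ on $\mathcal E$. The event $\mathcal E\setminus\mathcal F$ therefore contributes at most $C\omega^4\ell^{-1/4}r\psi=o(r\psi)$ to $E|Z|$. This proves the first case. ∎

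### A.4 Proof of the Result in Remark 1

The conclusions of Appendix A.2 hold simultaneously for all admissible penalty factors and all minimizers. This property is unchanged when the design and $e$ are multiplied by the same orthogonal matrix.

The law of a Gaussian design is rotation invariant. We may therefore replace $e$ by $\varsigma e^\circ$, where $e^\circ\sim N(0,I_n)$ is independent of the design and of $e$, and $\varsigma=\|e\|/\|e^\circ\|\to_p\sigma$. Dividing the response by $\varsigma$ gives errors $e^\circ$ and coefficients $\beta_j/\varsigma$.

The events $\mathcal E$ and $\mathcal F$ involve only $e^\circ$ and the design. The cone $\mathcal C_n$ is unchanged by the rescaling. The deterministic bounds of Appendix A.2 are uniform over $\varsigma\in[\sigma/2,2\sigma]$. The claim follows by conditioning on a design that satisfies Condition 1. ∎

### A.5 Proof of Lemma 2

(i) Since $P(w)\succeq(1-u)P_0$, (A.3) gives
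$$
R_n(w)\ge cnu^2+(1-u)^2k\ge k-C/n .
$$
On the other hand, $R_n(w^0)=k$.

(ii) *Lower bound.* Let $j>k$ be an index attaining $\varrho_n$. In the regression of $x_j$ on $X_{S_0}$, the coefficient of some $x_i$ has absolute value at least $c\varrho_n$. Let $\bar x_i$ and $\bar x_j$ be the normalized residuals of $x_i$ and $x_j$ on $X_{S_0\setminus\{i\}}$, and put $\rho=\bar x_i^\top\bar x_j$. Condition 1 gives $|\rho|\ge c\varrho_n$.

For $S=(S_0\setminus\{i\})\cup\{j\}$, the vector $b_S$ is a nonzero multiple of $\bar x_i-\rho\bar x_j$. Hence $g^\top b_S/\|b_S\|\sim N(0,\rho^2)$. Since $\|h\|\ge(g^\top b_S)_+/\|b_S\|$, we get $\delta_n\ge\rho^2/2$.

*Upper bounds.* Put $Y=\max_S|g^\top b_S|/\sqrt n$. By (A.3), $\|h\|\le CY$. Write $P_S\mu=X_S\theta$ and $T=S\setminus S_0$. The normal equations
$$
X_T^\top X_T\theta_T=X_T^\top(\mu-X_{S\cap S_0}\theta_{S\cap S_0})
$$
and $\|\theta\|\le C$ give $\|\theta_T\|\le C\sqrt s\varrho_n$. Thus $Y\le Cs\varrho_n\max_j|z_j|$, and $\delta_n\le Cs^2\varrho_n^2\ell$.

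Now let $r$ be bounded. The set $\mathcal B=\{(I_n-P_0)b_S/\sqrt n:|S|\le s\}$ contains $0$, has radius at most $C\varrho_n$, and has at most $(p+1)^s$ points. We bound its covering numbers.

Fix $\varepsilon\ge1/\ell$ and a candidate $S$. Start from $S'=\emptyset$, and repeatedly add an index $j\in S$ with $|x_j^\top b_{S'}|>n\varepsilon$ until none remains. At termination,
$$
\|b_S-b_{S'}\|=\|P_Sb_{S'}\|\le C\sqrt n\,\varepsilon .
$$
For each $S'$, Condition 1 shows that at most $C\varepsilon^{-2}$ indices in $\{1,\dots,p\}$ satisfy the inequality. So at most $(1+C\varepsilon^{-2})^s$ terminal sets can occur, and they give a $C\varepsilon$-net of $\mathcal B$.

Dudley's (1967) inequality bounds $EY$ by a constant times the integral of the square root of the log covering number. Using the cardinality of $\mathcal B$ for radii below $C/\ell$, we obtain
$$
EY\le C\ell^{-1/2}+C\int_0^{C\varrho_n}\{\log(2+\varepsilon^{-2})\}^{1/2}d\varepsilon\le C\varrho_n^{1/2}+o(1).
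$$
The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le C\varrho_n^2$. Since $\varrho_n\le\kappa$, it follows that $\delta_n\le C\varrho_n+o(1)$. ∎

### A.6 Proof of Theorem 3

By Lemma 2(i) and (A.11), (OPT) holds if and only if $\|h\|\to_p0$ and $F\to_p0$.

The variable $\|h\|$ is a $1$-Lipschitz function of $e$, so it has uniformly sub-Gaussian tails about its median. If $\|h\|\to_p0$, then $\|h\|^2$ is uniformly integrable and $\delta_n\to0$. The converse follows from Markov's inequality. Together with the lower bound in Lemma 2(ii), this proves (iii).

If $\phi_n$ is large, then $F=0$ on $\mathcal E$, which proves (ii). If $\phi_n$ is small, then $F=2r\psi\ell^{-1}\{1+o_p(1)\}$. Since $\psi/\ell\asymp1/\min(N,\ell)$, this proves (i). ∎

## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics* 35, 502–516.

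Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* 37, 373–384.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 290–330.

Fang, F. and Liu, M. (2020). Limit of the optimal weight in least squares model averaging with non-nested models. *Economics Letters* 196, 109586.

Fang, F., Yuan, C. and Tian, W. (2023). An asymptotic theory for least squares model averaging with nested models. *Econometric Theory* 39, 412–441.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Annals of Statistics* 22, 1947–1975.

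Gao, H.-Y. (1998). Wavelet shrinkage denoising using the non-negative garrote. *Journal of Computational and Graphical Statistics* 7, 469–488.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52, 3396–3410.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 333–354.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y. and Yang, Y. (2025). On optimality of Mallows model averaging. *Journal of the American Statistical Association*; arXiv:2309.13239.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

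Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–283.

Xu, W. and Zhang, X. (2024). On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics* 36, 1567–1594.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.

Zhang, X., Zou, G., Liang, H. and Carroll, R. J. (2020). Parsimonious model averaging with a diverging number of parameters. *Journal of the American Statistical Association* 115, 972–984.
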